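# Beating the Majority Protocol for Many-Party Coin Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair coin flipping, $k$ parties must output a common, nearly uniform bit even if all but one of them cheat. The majority protocol of 1985 achieves bias $\Theta(k/\sqrt r)$ in $r$ rounds. Better protocols are known when there are very few parties, or when many are honest. With $k=r^{\Omega(1)}$ parties and a single honest one, it has remained open whether the majority protocol is optimal.

We show that it is not. Under standard assumptions, we give a protocol with bias $\tilde O(k^{3/4}/\sqrt r)$. A small constant bias therefore takes $\tilde O(k^{3/2})$ rounds instead of $\Theta(k^2)$. The analysis resembles *conditional composition*, a method from privacy amplification, with the identity of the honest party as the hidden variable. Adaptively chosen aborts accumulate like independent errors unless a public statistic points to the honest party. When it does, the protocol lets that party speak later.

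## 1 Introduction

Coin flipping is the simplest task for which a dishonest majority rules out complete fairness. A corrupted party can wait for the honest messages and abort if it dislikes the result. Cleve [10] showed that every $r$-round protocol can be biased by $\Omega(1/r)$ in this way. The standard defense is the majority protocol of Awerbuch, Blum, Chor, Goldwasser and Micali [2], which opens $\Theta(r)$ coins one at a time and outputs the sign of their sum. An abort destroys one coin and exposes one cheater, so $t$ corrupted parties obtain bias $\Theta(t/\sqrt r)$.

Later work improved the dependence on $r$ by giving the survivors of an abort a backup value [16, 5, 15, 1, 7]. Against $k-1$ corruptions, these protocols handle at most $\frac12\log\log r$ parties. Buchbinder, Haitner, Levi and Tsfadia [7, Sec. 1.5] list among their open problems that majority remains the best protocol beyond this point. Beimel, Haitner, Makriyannis and Omri [4] proved that bias $\tilde\Omega(1/\sqrt r)$ is unavoidable when $k=r^{\Omega(1)}$. As they note, this leaves a gap of a factor $k$.

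That factor comes from charging each abort its worst-case cost, and the charge looks hard to avoid. The adversary can choose all its aborts to push in the same direction, and the survivors never see the coins that were destroyed.

> *We show that the worst-case costs of aborts need not add up, and obtain a polynomial improvement over the majority protocol with only one honest party.*

### 1.1 Our contributions

**Theorem 1.1.** *Assume that enhanced trapdoor permutations and collision-resistant hash functions exist. Let $k,r\ge2$ and $\ln(kr)\le t<k$. There is a $k$-party coin-flipping protocol with at most $r$ rounds that is $\alpha$-fair against $t$ malicious parties, where*
$$\alpha=O\!\left(\frac{t^{3/4}\,(\log kr)^{1/4}\,(\log\log 4t)^{1/2}}{\sqrt r}\right).$$

For example, let $k=r^{0.6}$ and $t=k-1$. The adversary then controls the majority protocol almost completely, while our protocol has bias $r^{-0.05+o(1)}$. To our knowledge, this is the first asymptotic improvement on majority for $k=r^{\Omega(1)}$ and $t=k-1$. We do not determine the optimal exponent of $k$.

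**Conditional composition for aborts (Sec. 3):** We share a hidden-variable viewpoint with the analysis of matrix mechanisms by Choquette-Choo, Ganesh, Steinke and Thakurta [9]. There, rounds are correlated through the hidden participation pattern of one record. Conditioned on the earlier outputs, the correlation is controlled by inner products with the columns of a matrix. While these stay below a tail bound, the rounds compose as independent ones do.

Our protocol has a similar structure around the hidden identity of the honest party. Coins are opened in batches of $N$, and each party adds one private random sign, its *mask*, to each batch. The adversary cannot tell the honest mask from the $N$ coins. So if it tends to destroy negative batches, the honest party's masks on those batches also tend to be negative. The adversary's gain is thus governed by the honest party's *score*: the inner product of the abort pattern with that party's column of masks.

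**A protocol that enforces the tail bound (Sec. 4):** In [9], the inner products are small with high probability. Here the adversary can make them large, so the protocol must react. A party whose score crosses a threshold is promoted to a later position in the speaking order. This is safe even if that party is corrupted. If it is honest, all the parties left behind must now decide whether to abort before they learn anything about the batch. We show that the adversary can get only a small fraction of its parties promoted as well.

The total error is then $\tilde O(N\sqrt t)$ from destroyed batches, plus at most $t$ from withheld masks. Taking $N\approx\sqrt t$ gives error $O(t)$, as in the majority protocol, but with about $\sqrt t$ times as many coins.

**Malicious security and limits of the method (Secs. 5 and 6):** We derive Theorem 1.1 in the real/ideal sense. We then show that the trade-off behind the exponent $3/4$ does not depend on our choice of masks.

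### 1.2 Problem Definition

**Model:** The parties communicate in synchronous rounds and have a broadcast channel. There is no trusted setup. The adversary runs in polynomial time and statically corrupts at most $t$ parties. It is rushing: in each round it sees the honest messages before sending its own. The parameters $k,r,t$ are efficiently computable and polynomially bounded in the security parameter. A *sign* is a uniform element of $\{-1,1\}$.

**Fairness:** In the ideal world, a trusted party gives one sign $b$ to everyone, and aborts are impossible. A protocol is *$\alpha$-fair* if every adversary has an efficient ideal-world simulator such that the two worlds cannot be efficiently distinguished with advantage above $\alpha+\mathrm{negl}$. The distinguisher sees the outputs of the adversary and of the honest parties. In particular, an honest output equals $1$ with probability $\frac12\pm(\alpha+\mathrm{negl})$.

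## 2 Background and Related Works

### 2.1 Secure Computation with Identifiable Abort

In an ideal computation *with identifiable abort*, the adversary first receives the outputs of the corrupted parties. It then either lets the honest parties receive their outputs, or names a corrupted party. In the second case, all honest parties receive that name instead.

**Lemma 2.1** (Pass [17]; see [5, 11] for identifiable abort). *Assume that enhanced trapdoor permutations and collision-resistant hash functions exist. There is a constant $c_0$ such that every efficient randomized multiparty functionality can be computed in $c_0$ rounds, securely with identifiable abort, against any number of malicious parties.*

We also use two standard facts. Sequential ideal calls can be replaced by secure protocols with negligible loss [8]. One-way functions give stateless, existentially unforgeable signatures [14].

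### 2.2 Fair Coin Flipping

Moran, Naor and Segev [16] met Cleve's bound for two parties. Beimel, Omri and Orlov [5] did so for a constant number of parties of which fewer than $2/3$ are corrupted. Bias $\tilde O(1/r)$ was obtained for three parties by Haitner and Tsfadia [15], and for a constant number of parties with fewer than $3/4$ corrupted by Alon and Omri [1]. Against $k-1$ corruptions, the protocol of [7] has bias $O\big(k^42^k\sqrt{\log r}\,/\,r^{1/2+1/(2^{k-1}-2)}\big)$. Like these works, we first design a protocol with a dealer and then remove the dealer.

When a constant fraction of the parties is honest, electing a committee removes most of the dependence on $k$ [11]. With one honest party, a small committee is unlikely to contain it. Protocols based on delay functions [3] avoid Cleve's bound by limiting what the adversary can compute before a deadline. We make no such timing assumption.

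### 2.3 Privacy and Fingerprinting

Differential privacy was brought to coin flipping in [4], where the *attacker* adds noise so that its decision depends little on which party is honest. Our protocol exploits that dependence from the defender's side.

Our scores are correlation statistics of the kind used in fingerprinting codes [6, 19] and their interactive versions [13, 18]. Lemma 4.1 is an elementary fingerprinting identity. Those codes trace guilty users and must avoid false accusations. We trace the honest party, and must tolerate an adversary that makes others look honest. The union bound in Lemma 4.2 is a description-length argument, as in adaptive data analysis [12].

## 3 Conditional Composition for Aborts

Theorem 3.1 of [9] combines guarantees that hold for each round given the earlier outputs, and pays once for a bad event. It is stated for privacy losses. We need the following counterpart for sums, whose proof is the Azuma–Hoeffding argument.

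In our application, $B_i$ indicates an abort, $X_i$ is the value destroyed, and $W_i$ is a substitute for it that the survivors can observe.

**Theorem 3.1.** *Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{n+1}$ be a filtration. Let $B_i\in\{0,1\}$ be $\mathcal F_i$-measurable, with $\sum_iB_i\le t$ always. Let $X_i,W_i$ be $\mathcal F_{i+1}$-measurable, with*
$$|X_i-W_i|\le c\qquad\text{and}\qquad B_i\,\mathbb E[X_i-W_i\mid\mathcal F_i]=0.$$
*Suppose the bad event $|\sum_iB_iW_i|>w$ has probability at most $\delta$. Then for every $\Lambda>0$,*
$$\Pr\Big[\Big|\sum_iB_iX_i\Big|>w+c\sqrt{2t\Lambda}\Big]\le2e^{-\Lambda}+\delta.$$

*Proof.* Let $M_i=\sum_{a\le i}B_a(X_a-W_a)$. For every real $\mu$, Hoeffding's lemma gives
$$\mathbb E\big[e^{\mu B_i(X_i-W_i)}\mid\mathcal F_i\big]\le e^{\mu^2c^2B_i/2}.$$
So $\exp\big(\mu M_i-\frac12\mu^2c^2\sum_{a\le i}B_a\big)$ is a supermartingale, and $\mathbb E\,e^{\mu M_n}\le e^{\mu^2c^2t/2}$. Markov's inequality with $\mu=\pm\sqrt{2\Lambda/t}/c$ gives $\Pr[|M_n|>c\sqrt{2t\Lambda}]\le2e^{-\Lambda}$. The claim follows from $\sum_iB_iX_i=M_n+\sum_iB_iW_i$. ∎

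## 4 Fairness Analysis with a Dealer

In this section the parties call an ideal dealer with identifiable abort. The adversary is computationally unbounded but *fail-stop*: a corrupted party either sends its prescribed message or stays silent.

Fix $k,r,t$ as in Theorem 1.1 and a number of steps $1\le n\le r$. Set
$$\Lambda=\ln(kr),\qquad N=\big\lceil\sqrt{t/\Lambda}\,\big\rceil,\qquad L=\min\{m\ge0:2^{2^m}\ge N\}.$$
For integers $m\ge0$, set
$$\theta_m=6\cdot2^{-m}\sqrt{t\Lambda},\qquad t_m=2t\cdot4^{-m}\,2^{-2^m}.$$
Here $N$ is the batch size, $L$ is the top level of the speaking order, and $\theta_m$ is the threshold for promotion from level $m$. Since $1\le\Lambda\le t$, we have
$$t_0=t,\qquad t_L\le 2t/N,\qquad L\le N\le2\sqrt{t/\Lambda}.\tag{1}$$

### 4.1 Masked Batches

We need two properties of masks.

#### 4.1.1 One Mask Tracks a Whole Batch

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N,z$ be independent signs, and let $\Delta=\sum_a\xi_a$. Then $\mathbb E[\Delta-Nz\mid\Delta+z]=0$.*

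*Proof.* Given their sum, the $N+1$ signs are exchangeable. Hence they have equal conditional means. ∎

#### 4.1.2 Few Scores Can Be Large

The adversary knows the masks of the corrupted parties and can time its aborts to raise their scores. The next lemma limits this for all abort patterns at once.

Let $(z_{ij})_{i\in[n],j\in[k]}$ be independent signs. For $K\subseteq[n]$, call column $j$ *$m$-heavy for $K$* if some interval $I\subseteq[n]$ satisfies
$$\Big|\sum_{i\in K\cap I}z_{ij}\Big|\ge\theta_m.$$

**Lemma 4.2.** *With probability at least $1-e^{-\Lambda}$, the following holds for every $m\ge0$ and every $K\subseteq[n]$ with $|K|\le t_m$: at most $t_{m+1}$ columns are $m$-heavy for $K$.*

*Proof.* Fix $m$. Write $g=2^{2^m}\ge2$ and $v=\lfloor t_{m+1}\rfloor+1$. By definition,
$$\frac{\theta_m^2}{2t_m}=9g\Lambda,\qquad t_m=4g\,t_{m+1}\le4gv.$$

Fix $K$ with $|K|\le t_m$. There are $n(n+1)/2$ nonempty intervals. By Hoeffding's inequality, a given column is therefore heavy with probability at most $\rho=n(n+1)e^{-9g\Lambda}$.

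The columns are independent, and $kn(n+1)\le e^{2\Lambda}$. So the probability that at least $v$ columns are heavy is at most
$$(k\rho)^v\le e^{(2-9g)\Lambda v}.$$

There are at most $(n+1)^{t_m}\le e^{4g\Lambda v}$ choices of $K$. The claim thus fails for this $m$ with probability at most $e^{(2-5g)\Lambda v}\le e^{-4g\Lambda}$. Summing over $g=2,4,16,\dots$ gives at most $2e^{-8\Lambda}\le e^{-\Lambda}$. ∎

### 4.2 Majority with Promotions

The protocol maintains a set $Z$ of active parties. Each party $j$ has a level $\ell_j\in\{0,\dots,L\}$ and a score $S_j$. All of these are public.

---

**Algorithm 1: Majority with promotions**

Start with $Z=[k]$ and all levels and scores equal to $0$. For steps $i=1,\dots,n$:

1. **Deal.** The dealer samples a sum $\Delta_i$ of $N$ independent signs, and an independent sign $z_{ij}$ for each $j\in Z$. It splits
$$y_i=\Delta_i+\sum_{j\in Z}z_{ij}$$
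into uniform additive shares $(s_{ij})_{j\in Z}$ modulo $2(N+k)+1$. Party $j$ receives $(s_{ij},z_{ij})$. If this call is aborted, remove the named party, set $\hat\Delta_i=0$, and go to the next step.

2. **Open.** For $m=0,1,\dots,L$, in separate rounds, the active parties of level $m$ broadcast their shares. If any of them are silent, remove them and skip the remaining levels. In that case, step $i$ *fails at level $m$*.

3. **Unmask.** Whether or not the opening failed, each active party $j$ broadcasts $z_{ij}$. Remove those that are silent.

4. **Update.**
   - If the opening succeeded, reconstruct $y_i$ and set $\hat\Delta_i=y_i-\sum_{j\in Z}z_{ij}$, using the current set $Z$.
   - If it failed at level $m$, set $\hat\Delta_i=0$. For each $j\in Z$ with $\ell_j\le m$ and $\ell_j<L$, add $z_{ij}$ to $S_j$. If now $|S_j|\ge\theta_{\ell_j}$, *promote* $j$: increase $\ell_j$ by one and reset $S_j$ to $0$.

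**Output** $1$ if $\hat Y=\sum_i\hat\Delta_i\ge0$, and $-1$ otherwise.

---

Honest parties are never removed, and they all compute the same output.

For the analysis, sample all $nN$ coins and all $nk$ masks in advance, including those that go unused. Then $Y=\sum_i\Delta_i$ is a sum of $nN$ independent signs, whatever the adversary does.

**Theorem 4.3.** *For every fail-stop adversary that corrupts at most $t$ parties,*
$$\Pr\big[|\hat Y-Y|>37t\big]\le\frac3{kr}.$$

The proof has three parts. We first condition on what the adversary knows when it aborts, and replace each destroyed batch by a multiple of an honest mask. We then show that promotions keep the sum of these masks small. Finally, we apply Theorem 3.1.

*Proof.* Fix an honest party $h$. Say that a step *fails* if its deal is aborted or its opening fails, and let $B_i$ indicate that step $i$ fails. Every failure removes a corrupted party, so $\sum_iB_i\le t$.

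A failure is *early* if it occurs in the deal or at a level below the current level of $h$. Otherwise it is *late*. Thus $h$ has broadcast its share before a late failure, but not before an early one.

**Part 1 (conditioning on the adversary's view):** Let $\mathcal H_i$ be generated by the adversary's random tape, everything sampled for steps $1,\dots,i-1$, and the step-$i$ masks and shares of all active parties other than $h$.

Those shares are uniform and independent of all coins and masks. So, given $\mathcal H_i$, the $N$ coins of step $i$ and the mask $z_{ih}$ are independent signs. Whether step $i$ fails early is determined by $\mathcal H_i$.

Put $u_i=\Delta_i+z_{ih}$. The share $s_{ih}$ is a function of $u_i$ and the data in $\mathcal H_i$. Let $\mathcal F_i$ be generated by $\mathcal H_i$ and
$$u_i\cdot\mathbf 1\{\text{step $i$ does not fail early}\},$$
and let $\mathcal F_{n+1}$ contain all the randomness. These form a filtration. The opening ends before $h$ broadcasts $z_{ih}$. Hence $\mathcal F_i$ determines whether step $i$ fails early, fails late, or succeeds.

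Define
$$X_i=\Delta_i,\qquad W_i=Nz_{ih}\cdot\mathbf 1\{\text{step $i$ fails late}\}.$$
Both are $\mathcal F_{i+1}$-measurable, and $|X_i-W_i|\le2N$. On an early failure,
$$\mathbb E[X_i-W_i\mid\mathcal F_i]=\mathbb E[\Delta_i\mid\mathcal H_i]=0.$$
On a late failure, Lemma 4.1 gives
$$\mathbb E[X_i-W_i\mid\mathcal F_i]=\mathbb E[\Delta_i-Nz_{ih}\mid\mathcal H_i,u_i]=0.$$
So the conditional hypotheses of Theorem 3.1 hold with $c=2N$.

**Part 2 (bounding the bad event):** Let $K_m$ be the set of steps whose opening fails at level $m$ or higher.

**Lemma 4.4.** *On the event of Lemma 4.2, $|K_m|\le t_m$ for all $0\le m\le L$.*

*Proof of Lemma 4.4.* We have $|K_0|\le t=t_0$. Suppose that $|K_m|\le t_m$ for some $m<L$.

Consider a party $j$ that is promoted from level $m$, and let $I$ be the interval of steps that it begins at level $m$. During $I$, its score starts at zero and is updated exactly in the steps of $K_m\cap I$. So column $j$ is $m$-heavy for $K_m$.

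Lemma 4.2 covers all sets of size at most $t_m$, including the adaptively chosen set $K_m$. Hence at most $t_{m+1}$ parties ever reach level $m+1$. Every step in $K_{m+1}$ removes one of these parties, and no party is removed twice. Therefore $|K_{m+1}|\le t_{m+1}$. ∎

While $h$ is at a level $m<L$, its score is updated exactly on late failures. The score moves by one at a time and is reset when its absolute value reaches $\theta_m$. So the masks $z_{ih}$ of the late failures in this period sum to at most $\theta_m+1$ in absolute value.

While $h$ is at level $L$, every late failure belongs to $K_L$. Thus, with probability at least $1-e^{-\Lambda}$,
$$\Big|\sum_iB_iW_i\Big|\le N\Big(\sum_{m<L}(\theta_m+1)+t_L\Big)\le12N\sqrt{t\Lambda}+N^2+2t\le30t,$$
where we used (1).

**Part 3 (composition):** Apply Theorem 3.1 with $w=30t$ and $\delta=e^{-\Lambda}$. By (1), we have $2N\sqrt{2t\Lambda}\le6t$. Hence
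$$\Pr\Big[\Big|\sum_iB_i\Delta_i\Big|>36t\Big]\le3e^{-\Lambda}=\frac3{kr}.$$

In a failed step, $\hat\Delta_i-\Delta_i=-\Delta_i$. In a successful step, $\hat\Delta_i-\Delta_i$ is the sum of the masks withheld in that step. Each corrupted party withholds at most one mask before it is removed. Therefore
$$|\hat Y-Y|\le t+\Big|\sum_iB_i\Delta_i\Big|,$$
which proves the theorem. ∎

**Tightness:** An error of order $t$ is attained. Let each corrupted party withhold the first of its masks that equals $1$, and otherwise behave honestly. Then $\hat Y=Y+D$, where $D\ge0$ is independent of $Y$, and $D\ge t/2$ with probability at least $1/2$.

## 5 Fairness against Malicious Parties

*Proof of Theorem 1.1.* Run Algorithm 1 with
$$n=\left\lfloor\frac r{c_0+L+2}\right\rfloor.$$
Note that $c_0+L+2=O(\log\log4t)$. If $n=0$, the claimed bound exceeds $1$ for a suitable implied constant, so assume $n\ge1$.

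**Fail-stop adversaries:** Let $b^*$ be the sign of $Y$, with a tie broken by one further independent sign. Then $b^*$ is uniform. The output equals $b^*$ whenever $|Y|>37t$ and $|\hat Y-Y|\le37t$.

The variable $Y$ takes at most $37t+1$ values in $[-37t,37t]$, each with probability at most $1/\sqrt{nN}$. By Theorem 4.3, the output differs from $b^*$ with probability at most
$$\alpha:=\frac{38t}{\sqrt{nN}}+\frac3{kr}\le\frac{38\,t^{3/4}\Lambda^{1/4}}{\sqrt n}+\frac3{kr}.$$
This is the bound in the theorem.

Given the ideal coin $b$, the simulator samples the $nN$ coins and the tie-breaking sign, and negates all of them if $b^*\ne b$. This produces their exact conditional law given $b^*=b$. It then runs the protocol with the adversary, playing the dealer and the honest parties. The simulated view together with $b$ has the same law as the real view together with $b^*$. So the two worlds are within statistical distance $\alpha$.

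**Authenticating the messages:** In each deal, the dealer also generates a fresh signature key pair and gives the verification key to all active parties. It gives party $j$ separate signatures on $(j,\mathsf{share},s_{ij})$ and $(j,\mathsf{mask},z_{ij})$. The signing key is given to no one. A broadcast value without a valid signature counts as silence.

A malicious adversary can now be emulated by a fail-stop one. The latter generates the keys itself, signs each value as it learns it, and replaces invalid messages by silence. The emulation is exact unless a signature is forged, which has negligible probability.

**Removing the dealer:** The dealer is efficient, takes no private inputs and keeps no state between calls. Each call depends only on public parameters and on the set $Z$, on which the honest parties agree. Replace each call by the protocol of Lemma 2.1, run among $Z$. The calls are sequential, so this changes the distinguishing advantage negligibly. Each step takes at most $c_0+(L+1)+1$ rounds, for a total of at most $r$. ∎

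Solving for $r$ gives the following.

**Corollary 5.1.** *Under the same assumptions, for every constant $\alpha>0$ there is a $k$-party protocol that is $\alpha$-fair against $k-1$ corruptions and has $O\big(k^{3/2}\sqrt{\log k}\,\log\log k\big)$ rounds.*

## 6 Limits of the Method

Our analysis gives the honest party a substitute for the batch at every point where an abort may occur. If the substitutes have magnitude at most $c$ and conditional bias at most $\nu$, the analysis yields an error bound of order $c\sqrt t+\nu t$, ignoring logarithms. One might hope to reduce both terms with better masks. A version of Cleve's hybrid argument [10] shows that this is impossible, already for two parties.

**Proposition 6.1.** *Suppose two parties open a mean-zero value $\Delta$ in $T\ge1$ rounds. After round $a$, party $p\in\{1,2\}$ computes from its view an estimate $e_p^a\in[-c,c]$. Assume that $e_1^0,e_2^0$ are independent, that $e_1^T=e_2^T=\Delta$, and that for both $p$ and all $a<T$,*
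$$\big|\mathbb E[\Delta-e_p^a\mid\text{the other party's view after round }a+1]\big|\le\nu.$$
*Then $\mathbb E\Delta^2\le5Tc\nu$.*

*Proof.* For each $a<T$,
$$\mathbb E[e_1^{a+1}e_2^{a+1}]-\mathbb E[e_1^ae_2^a]=\mathbb E[(e_1^{a+1}-e_1^a)e_2^{a+1}]+\mathbb E[(e_2^{a+1}-e_2^a)e_1^a].$$
Given the view of party 2 after round $a+1$, both $\Delta-e_1^a$ and $\Delta-e_1^{a+1}$ have conditional mean at most $\nu$ in absolute value. For the latter, use the tower property, or $e_1^T=\Delta$ if $a+1=T$. So the first term on the right is at most $2c\nu$. The same argument bounds the second term.

Summing over $a$ gives $\mathbb E\Delta^2\le4Tc\nu+\mathbb Ee_1^0\cdot\mathbb Ee_2^0$. Finally, $|\mathbb Ee_1^0|\le\nu$ and $|\mathbb Ee_2^0|\le c$. ∎

It follows that
$$c\sqrt t+\nu t\ge2t^{3/4}\sqrt{\mathbb E\Delta^2/(5T)}.$$
A sum of $r/T$ independent batches has standard deviation $\sqrt{r\,\mathbb E\Delta^2/T}$. The ratio of these two quantities is $\Omega(t^{3/4}/\sqrt r)$.

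Our masks meet the proposition up to a constant. For two parties $h,j$ at the same level, the successive substitutes of $h$ are $0$, $Nz_h$, $\Delta+z_j$ and $\Delta$. These have $c=N+1$, $\nu=1$ and $\mathbb E\Delta^2=N$. Proposition 6.1 limits this form of analysis only. It is not a lower bound for general protocols.

## 7 Discussion, Future Directions, and Conclusion

We have shown that the majority protocol is polynomially suboptimal for many parties, even when only one is honest. The protocol never needs to establish who is honest. It only changes the speaking order when the conditional analysis of some party would otherwise break down.

The main remaining question is the optimal exponent of $k$. For $k=r^{\Omega(1)}$, Theorem 1.1 narrows the gap to the lower bound of [4] but does not close it. Section 6 suggests that an exponent below $3/4$ would need a different way of accounting for aborts.

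A second question concerns assumptions. The majority protocol needs only one-way functions, whereas we use secure computation to deal masked batches. We do not know whether one-way functions suffice for bias $o(k/\sqrt r)$ with one honest party.
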